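\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\real{\mathbb{R}}
\def\P{\mathbb{P}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}

\title{Exponential Families Are Necessary:\\ A Converse for Vector-Space Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector-space Markov random fields (VS-MRFs) are derived by assuming that every node-conditional distribution belongs to an exponential family. We prove that this assumption is forced, apart from boundedly many neighbors per node. Suppose a node of a pairwise MRF has its conditionals in \emph{any} tame $m$-parameter family, a class that includes mixtures, heavy-tailed laws and ordinal models. Then all but a bounded number of its neighbors act on it through an exponential family with at most $m$ sufficient statistics. For factors of size $k$, fixing boundedly many neighbors leaves an exponential family with at most $\binom{m+k-1}{k-1}-1$ statistics, and this number is optimal. The variables may have arbitrary domains, and the bounds do not depend on the graph or on the number of nodes. For continuous variables we give explicit bounds on the number of exceptional neighbors. We also classify the analytic distributions with one-parameter node-conditionals, with no restriction on factor size. On a connected graph with three or more nodes there are three types, and a single missing edge forces an exponential family MRF.
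\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to build a Markov random field (MRF) for a given type of data is to choose a parametric family for each variable and to require that the variable, given all the others, follow that family. \citet{besag} worked out the resulting pairwise models for one-parameter exponential families, and \citet{hardouin} did so for multi-parameter ones. \citet{yang14,yang15} treated higher-order factors and mixed data types. \citet{tansey} allowed arbitrary finite-dimensional exponential families on vector spaces, and named the resulting joint distributions vector-space MRFs (VS-MRFs).

Each of these results starts from an exponential family, yet the natural model for a variable is often something else: a Student $t$ law, a mixture, or a cumulative link model. \citet{tansey} met this obstacle in their nutrition study, where they set aside mixture models in favor of a purpose-built exponential family. \citet{suggala} later found that two common ordinal families can fail to be consistent with any pairwise MRF. The literature on conditional specification gives criteria for checking a proposed set of conditionals \citep{kaiser} and solves the compatibility problem for many individual families \citep{acs99,acs01}. To our knowledge, it does not say which families can be used in general. Are exponential families a convenience, or is there nothing else?

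We show that there is nothing else, apart from a bounded number of neighbors at each node. We let the node-conditionals lie in any parametric family satisfying a mild tameness condition, with parameters that are arbitrary functions of the other variables. We then \emph{derive} the exponential family form, along with the optimal number of sufficient statistics. The result plays the role for graphical models that the Darmois--Koopman--Pitman theorem \citep{koopman} plays for independent samples. It needs no smoothness or continuity in the data, so it applies to discrete and mixed models.

The closest mathematical precedent is the o-minimal Littlewood--Offord theorem of \citet{fks}. It implies that a definable subset of $\real^n$ with no line segment cannot contain all subset sums of a long sequence of nonzero vectors. For finite sample spaces this gives the negative half of our Corollary \ref{cor:degree}. We borrow from that paper the use of o-minimality, of hypergraph counting, and of the average sensitivity of threshold functions. Our problem also requires handling polynomial maps in place of sums, sets that do contain segments, and an infinite-dimensional ambient space.

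Section \ref{sec:background} reviews VS-MRFs and defines tame families. Section \ref{sec:main} states the converse and its pairwise form. Section \ref{sec:continuous} gives explicit bounds and the one-parameter classification for continuous variables. Section \ref{sec:examples} applies the results to common families, and Section \ref{sec:conclusion} lists what remains open. The theorems are proved in the appendices.

\section{Background: VS-MRFs and Tame Families}
\label{sec:background}

Let $X=(X_r)_{r\in V}$, with $|V|=p$, have a strictly positive density $P=e^f$ on a product $\prod_r\X_r$ of measure spaces. Identities between densities are understood pointwise. A node $t$ belongs to the neighborhood $N(r)$ if $P(\cdot\mid x_{-r})$ depends on $x_t$. We say that $P$ has \emph{order $k$} if $f$ is a sum of functions of at most $k$ variables each, and that it is \emph{pairwise} if it has order $2$.

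In a VS-MRF, each node has a vector $B_r$ of $\ell_r$ sufficient statistics, and
\begin{equation}
\label{eq:expfam}
P(y_r\mid y_{-r})=\exp\big\{\langle E_r(y_{-r}),B_r(y_r)\rangle+C_r(y_r)-A_r(y_{-r})\big\}.
\end{equation}
Theorem 1 of \citet{tansey} states that the joint density is then
\begin{equation}
\label{eq:vsmrf}
P(y)=\exp\Big\{Q\big(B_1(y_1),\dots,B_p(y_p)\big)+\sum_r C_r(y_r)\Big\},
\end{equation}
where $Q$ is \emph{multi-affine}, meaning affine in each of its $p$ arguments. We use the underlying fact in the following form.
\begin{itemize}
\item[(T)] If, for each $r$, all sections of a function in its $r$th variable lie in a finite-dimensional space $V_r$, then the function lies in $V_1\otimes\dots\otimes V_p$.
\end{itemize}
To see this, choose points whose evaluations form a basis of the dual of $V_r$, and interpolate in one variable after another.

A converse needs a notion of ``$m$-parameter family'' that excludes space-filling or endlessly oscillating parametrizations. We use o-minimality \citep{vdd}. An \emph{o-minimal structure} is a collection of subsets of the spaces $\real^n$, called \emph{definable}, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\real$ are finite unions of points and intervals. A function is definable if its graph is. There is such a structure containing $\exp$, $\log$, the normal distribution function and the gamma function on $(0,\infty)$ \citep{wilkie,speissegger,vdds}.

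\begin{definition}
A family $\F$ of densities on $\X$ is a \emph{tame $m$-parameter family} if each of its members has the form
\begin{equation}
\label{eq:tame}
q(x;\eta)=\exp\big\{\Gamma(\tau(x),\eta)+C(x)-A(\eta)\big\},\qquad \eta\in H\subseteq\real^m,
\end{equation}
where $H$ and $\Gamma:\real^a\times H\to\real$ are definable in an o-minimal structure, and $\tau:\X\to\real^a$, $C$ and $A$ are arbitrary fixed functions. It is \emph{fully tame} if, in addition, $\tau(\X)$ is definable and every $\eta\in H$ gives a member of $\F$.
\end{definition}

Exponential families are the case $\Gamma(\tau,\eta)=\langle\tau,\eta\rangle$. Other tame families include the Student $t$, logistic, Laplace, Weibull and skew-normal families, the negative binomial with unknown dispersion, cumulative logit and probit models, and mixtures of a fixed number of components from any one of these.

\section{The Converse for General Parametric Families}
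\label{sec:main}

Suppose that $P(\cdot\mid x_{-r})=q(\cdot\,;\eta_r(x_{-r}))$, where $\eta_r$ is an arbitrary function. Which joint distributions are possible? For a fixed order $k\ge2$, write
\[
M(m)=\binom{m+k-1}{k-1}-1 .
\]

\begin{theorem}
\label{thm:main}
Let $\F$ be a tame $m$-parameter family and let $k\ge2$. There is a constant $D$, depending only on $\Gamma$, $H$ and $k$, such that the following holds for every MRF of order $k$, on any number of nodes with any domains.
\begin{enumerate}
\item[(a)] Suppose that all conditionals of node $r$ lie in $\F$. For every configuration $x$ there are a set $S_r\subseteq N(r)$ with $|S_r|\le D$, a function $C_r$, and a vector $B_r$ of at most $M(m)$ statistics, such that \eqref{eq:expfam} holds for all $y$ with $y_{S_r}=x_{S_r}$.
\item[(b)] Suppose that each node $r$ has its conditionals in a tame $m_r$-parameter family, and let $D$ be the largest of the corresponding constants. For every $x$, the nodes can be partitioned into $2D+1$ classes so that, for each class $U$, the law of $X_U$ given $X_{V\setminus U}=x_{V\setminus U}$ is a VS-MRF with at most $M(m_r)$ statistics at node $r$.
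\end{enumerate}
\end{theorem}

Part (a) assumes nothing about the conditionals of the other nodes. The proof is in Appendix \ref{app:main}. Four examples show that the form of the statement cannot be improved.

\paragraph{The number $M(m)$ is optimal.} Let $\X_r=[0,1]$ and $\X_t=[0,1]^m$ for $t\ne r$. Up to a constant, let $f=\sum_{1\le|\alpha|<k}B_\alpha(x_r)\,\eta^\alpha$, where $\eta=\sum_{t\neq r}x_t$ and the $B_\alpha$ are distinct nonconstant monomials. This model has order $k$, and node $r$ has an $m$-parameter family. All $M(m)$ statistics are needed as long as one neighbor is free.

\paragraph{The order must be bounded.} The density proportional to $1+\sum_tx_t$ on $[0,1]^p$ has one-parameter conditionals. Their logarithms span an infinite-dimensional space as long as one neighbor is free.

\paragraph{For $k\ge3$, the set $S_r$ must depend on $x$.} Let a categorical node $s$ select one of many nodes $t$, through $f=\sum_t\mathbb{I}(x_s=t)\log(1+x_rx_t)+\text{const}$, with $x_r,x_t\in[0,1]$. Node $r$ has a one-parameter family, and $S_r$ must contain the selected node.

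\paragraph{The constant $D$ must depend on more than $m$ and $k$.} A node with binary neighbors has finitely many conditionals. By Lagrange interpolation their logarithms lie on a polynomial curve, which is a tame one-parameter family.

\subsection{Pairwise models}

When $k=2$ we have $M(m)=m$, and the dependence on $x$ disappears. This gives a formula for the whole joint distribution.

\begin{theorem}
\label{thm:pair}
Let $P$ be pairwise, and let each node $r$ have its conditionals in a tame $m_r$-parameter family $\F_r$. There are sets $S_r\subseteq N(r)$, of size bounded in terms of $\F_r$ alone, and vectors $B_r$ of $\ell_r\le m_r$ statistics, linearly independent modulo constants, such that
\begin{equation}
\label{eq:pair}
f(x)=\sum_rC_r(x_r)+\sum_{\{r,t\}\notin E_0}\big\langle B_r(x_r),\theta_{rt}B_t(x_t)\big\rangle+\sum_{\{r,t\}\in E_0}\phi_{rt}(x_r,x_t),
\end{equation}
where $E_0=\{\{r,t\}:t\in S_r\}$. Changing a variable outside $S_r$ multiplies the conditional density of $X_r$ by a factor proportional to $e^{\langle\theta,B_r\rangle}$, for some $\theta$.

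If $\F_r$ is fully tame, these choices can be made so that
\begin{itemize}
\item[(O)] for every $x$, the family $\F_r$ contains the densities proportional to $P(\cdot\mid x_{-r})e^{\langle\theta,B_r\rangle}$ for all $\theta$ in a nonempty open subset of $\real^{\ell_r}$.
\end{itemize}
The assertions about a single node $r$ need no assumption on the other nodes.
\end{theorem}

Thus $P$ is a VS-MRF, with no more statistics than the original families had parameters, modified on $O(1)$ edges per node on average. Property (O) says that the exponential family was part of $\F_r$ from the start.

Call a set of densities proportional to $qe^{\theta B}$ an \emph{exponential arc} if $B$ is nonconstant and $\theta$ ranges over an open interval.

\begin{corollary}
\label{cor:degree}
A fully tame family can contain the conditionals of nodes of arbitrarily large degree in pairwise MRFs if and only if it contains an exponential arc.
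\end{corollary}

\begin{proof}
If there is no arc, then (O) forces $\ell_r=0$, so $N(r)=S_r$. Given an arc and a point $\theta_0$ of its interval, attach any number of binary leaves and take $P\propto q(x_r)\exp\{(\theta_0+\epsilon\sum_tx_t)B(x_r)\}$ with $\epsilon>0$ small.
\end{proof}

\section{Continuous Variables}
\label{sec:continuous}

\subsection{Explicit bounds}

When the neighbors vary continuously, the number of exceptions is controlled by $m$ and $k$ alone.

\begin{theorem}
\label{thm:explicit}
Let node $r$ have its conditionals in a tame $m$-parameter family.
\begin{enumerate}
\item[(a)] Suppose that $P$ is pairwise, and that for each $t\ne r$ the space $\X_t$ is path connected and $f$ is continuous in $x_t$. Then $S_r$ and $B_r$ in Theorem \ref{thm:pair} can be chosen to satisfy (O) and
\[
|S_r|+\ell_r\le m .
\]
\item[(b)] Suppose that $P$ has order $k$, that each $\X_t$ with $t\ne r$ is a connected open subset of a Euclidean space, and that $f$ is real-analytic in $x_{-r}$. Then there are an integer $0\le j\le m$ and one set $S_r$, with $|S_r|\le k(m-j)$, for which Theorem \ref{thm:main}(a) holds at every $x$ with at most $M(j)$ statistics.
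\end{enumerate}
\end{theorem}

The count in (a) is sharp. With scalar neighbors, the $|S_r|$ values $x_{S_r}$ and the $\ell_r$ natural parameters always suffice to parametrize the conditional. In particular, a family with no exponential arc supports degree at most $m$ in this setting.

\subsection{Classification of one-parameter models}

In the one-parameter setting of \citet{besag} and \citet{yang15}, we can remove both the exceptional neighbors and the bound on the order.

\begin{theorem}
\label{thm:classify}
Let $f$ be real-analytic on a product of $p\ge3$ connected open subsets of Euclidean spaces. Suppose that the graph is connected and that every node has its conditionals in a tame one-parameter family. Then one of the following holds, where the $B_r$ are scalar statistics and $Q$ is multi-affine.
\begin{enumerate}
\item[(i)] Everywhere, $f=Q(B_1,\dots,B_p)+\sum_rC_r$.
\item[(ii)] The graph is complete, and everywhere $f=c\log Q(B_1,\dots,B_p)+\sum_rC_r$ for a constant $c\ne0$.
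\item[(iii)] The graph is complete, and near each point of a dense open set, $f=\Phi(B_1+\dots+B_p)+\sum_rC_r$ for a function $\Phi$ of one variable.
\end{enumerate}
In particular, if any edge is missing, then $P$ is a VS-MRF with one sufficient statistic per node.
\end{theorem}

Conversely, each of the three forms has one-parameter conditionals. Type (ii) contains the distributions with Pareto conditionals \citep{acs99}, and type (iii) contains the Liouville distributions \citep{gupta} and the spherical distributions. These classes are known; the theorem shows that there are no others. The proof attaches a curvature to the model, and the three types correspond to zero, nonzero constant, and nonconstant curvature. The condition $p\ge3$ is needed, because with two scalar nodes each variable parametrizes the conditional of the other.

\section{Examples}
\label{sec:examples}

\subsection{Location families}
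Let $\F=\{e^{g(x-\mu)}:\mu\in\real\}$, with $g$ definable and twice continuously differentiable. This is the family behind node-wise regression with additive noise. Suppose that it contains an arc with statistic $B$. The set of $\mu$ whose density lies in the one-dimensional exponential family through the arc is definable and infinite, so it contains an interval. Differentiating in $\mu$ puts $g'(\cdot-\mu)$ and $g''(\cdot-\mu)$ in $\operatorname{span}\{1,B\}$. Since $g'$ is nonconstant, $g''=\alpha g'+\beta$. As in \citet{ferguson}, the noise is then normal or log-gamma.

For every other such noise law, including the Student $t$ and logistic laws, the degree in a pairwise MRF is bounded, whatever the regression function and the types of the neighbors. With continuous neighbors as in Theorem \ref{thm:explicit}(a), the degree is at most one.

\subsection{Ordinal families}
Let $\P(X_r\le j)=F(c_j-\mu)$ on $\{0,\dots,J\}$, with $J\ge2$, fixed increasing cutpoints, and $F$ logistic or normal. Write $q_j$ for the probability of category $j$. If the family contained an arc, then by analyticity in $\mu$ the whole curve
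\[
\mu\mapsto\big(\log(q_1/q_0),\ \log(q_J/q_1)\big)
\]
would lie on a line. As $\mu\to-\infty$, the first coordinate diverges and the second is of smaller order, so the second would be constant. But it diverges as $\mu\to+\infty$. Hence these families support only bounded degree in pairwise MRFs, for every choice of cutpoints.

\subsection{Mixtures at hub nodes}
In the food graph of \citet{tansey}, the nutrients are hubs joined to many binary word variables. Theorem \ref{thm:pair} shows that any tame model for a hub reduces to an exponential family on all but boundedly many of its edges. For mixtures of at most $J$ univariate normals, we can identify that family.

Let $q_\theta\propto q_0e^{\theta B}$, for $\theta$ near $0$, be an arc of such mixtures. Each $q_\theta$ is an entire function of order at most two. For $\theta\ne0$, the meromorphic function $\theta^{-1}(q_\theta'/q_\theta-q_0'/q_0)$ equals $B'$ on $\real$, so it does not depend on $\theta$. Its residues lie in $\theta^{-1}\mathbb{Z}$ for all small $\theta\neq0$, and therefore vanish. So $q_\theta$ and $q_0$ have the same zeros, and Hadamard's factorization theorem shows that $B$ has degree at most two.

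By (O), all but boundedly many neighbors therefore act by multiplying the entire mixture by a factor $e^{ax+bx^2}$. None of those neighbors can act on the mixing weights alone.

\section{Conclusion}
\label{sec:conclusion}

Parametric node-conditionals and factors of bounded size together force the VS-MRF form, up to boundedly many neighbors per node. For analytic one-parameter models on connected, incomplete graphs, they force it exactly, even without a bound on factor size.

Three questions remain open. Our constant $D$ is not explicit for discrete neighbors. The theorems concern exact membership in a family, and we have no approximate version. Finally, we do not know the analogue of Theorem \ref{thm:classify} for two or more parameters at unbounded order.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The log-conditional of node $r$ is a low-degree map from a product space into an $m$-dimensional set. If the neighbors were continuous, we could differentiate in $k$ of them and obtain a differential equation that confines this set to $M(m)$ linear dimensions. For discrete neighbors we differentiate instead along the space of all finite grids in the set that satisfy the same difference equation (Section \ref{app:flat}). A counting argument shows that a large model must contain suitable grids (Section \ref{app:count}). Section \ref{app:finish} passes from finite to infinite ambient dimension.

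\subsection{Notation and standard facts}

\paragraph{Definable sets.} A \emph{definable family} is the collection of fibers $Z_b$ of a definable set. We use the following facts \citep[Chapters 3--5 and 7]{vdd}.
\begin{itemize}
\item For each finite $s$, the members of a definable family split into boundedly many $C^s$ cells, which again form definable families. A cell of dimension $m$ is a $C^s$ manifold. It is the image of a connected open subset of $\real^m$ under an injective $C^s$ map, definable uniformly in $b$.
\item Definable maps do not increase dimension. For a definable subset of $\real^n$, having dimension less than $n$, having empty interior and having measure zero are equivalent.
\item A definable family has finite VC dimension. So it cuts out at most $(d+1)^v$ subsets of any $d$ points, for a constant $v$.
\end{itemize}

\paragraph{Low-degree maps.} A map $\Psi$ from a finite product of sets to a vector space has \emph{degree $e$} if it is a sum of functions of at most $e$ coordinates each. This property is preserved by fixing coordinates, by grouping them into blocks, and by composing with affine maps. Mixed differences in $e+1$ disjoint blocks vanish. For any base point $x$, M\"obius inversion gives
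\begin{equation}
\label{eq:anchor}
\Psi(y)=\sum_{|J|\le e}\psi_J(y_J),\qquad \psi_J(y_J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Psi(y_I,x_{-I}).
\end{equation}
\begin{itemize}
\item[(Z)] A nonzero real function of degree $e$ on $\A^d$, with $\A$ finite, is nonzero on at least a fraction $|\A|^{-e}$ of the points.
\end{itemize}
Indeed, take $J$ maximal with $\psi_J\not\equiv0$. However the coordinates outside $J$ are fixed, the mixed difference in $J$ equals $\psi_J$, so the restricted function is nonzero.

\paragraph{The log-conditional.} Let $W$ be the space of real functions on $\X_r$ modulo constants. With the notation of \eqref{eq:tame}, put
\[
\G=\{[\Gamma(\tau(\cdot),\eta)]:\eta\in H\}\subseteq W,\qquad \Psi_r(y_{-r})=[f(\cdot,y_{-r})-C].
\]
Then $\Psi_r$ has degree $k-1$ and takes values in $\G$. An \emph{evaluation map} $\pi:W\to\real^n$ has the form $\pi[w]=(w(\xi_i)-w(\xi_0))_{i=1}^n$. Any $n$ linearly independent vectors of $W$ remain independent under some evaluation map to $\real^n$. For fixed $n$, all the sets $\pi(\G)$ belong to one definable family of sets of dimension at most $m$. This family is indexed by $(\tau(\xi_0),\dots,\tau(\xi_n))$ and depends only on $\Gamma$, $H$ and $n$.

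\subsection{Flat maps and grids}
\label{app:flat}

Fix $m,n\ge1$. Define integers $L_1,\dots,L_k$ recursively by
\[
P_j=\prod_{i<j}(L_i+1),\qquad L_j=nm^kP_j^2+1,
\]
and let $\Lambda=\prod_{j=1}^k\{0,\dots,L_j\}$. A \emph{line} of $\Lambda$ is obtained by fixing all coordinates but one. Below, ``smooth'' means $C^s$ with $s=m|\Lambda|+2k+2$. This covers the loss of one derivative at each of the $k$ stages of Lemma \ref{lem:grid}, as well as our use of Sard's theorem.

For a smooth map $\varphi:U\to\real^n$ on an open set $U\subseteq\real^m$, let $O(\eta)$ be the span of its partial derivatives of orders $1,\dots,k-1$ at $\eta$. Then $\dim O(\eta)\le M(m)$. Call $\varphi$ \emph{flat at $\eta$} if all its partial derivatives of order $k$ lie in $O(\eta)$.

\begin{lemma}
\label{lem:flat}
(a) If $U$ is connected, $\varphi$ is flat everywhere and $\dim O(\eta)$ is constant, then $\varphi(U)$ lies in an affine space of dimension at most $M(m)$.

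(b) Let $\eta$ be a $C^k$ map from a manifold to $U$, and let $T_{j,a}$, for $j\le k$ and $a\le m$, be $C^k$ vector fields. Suppose that $T_{j,1}\eta,\dots,T_{j,m}\eta$ form a basis of $\real^m$ for each $j$, and that $T_{1,a_1}\cdots T_{k,a_k}(\varphi\circ\eta)=0$ for all $a_1,\dots,a_k$. Then $\varphi$ is flat on the image of $\eta$.
\end{lemma}

\begin{proof}
(a) Locally, $O(\eta)$ has a basis of partial derivatives of $\varphi$. By flatness, the derivatives of these basis vectors stay in $O(\eta)$. Hence $O(\eta)$ is a constant subspace, and it contains all first derivatives of $\varphi$.

(b) By the chain rule, $T_{1,a_1}\cdots T_{k,a_k}(\varphi\circ\eta)$ equals $D^k\varphi(T_{1,a_1}\eta,\dots,T_{k,a_k}\eta)$ plus an element of $O(\eta)$. The claim follows by multilinearity.
\end{proof}

Let $\mathcal{V}\subseteq U^\Lambda$ be the set of arrays $(\eta_v)_{v\in\Lambda}$ that satisfy
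\begin{equation}
\label{eq:grid}
\sum_{\epsilon\in\{0,1\}^k}(-1)^{|\epsilon|}\varphi\big(\eta_{(\epsilon_1l_1,\dots,\epsilon_kl_k)}\big)=0\qquad\text{for all }l\in\Lambda .
\end{equation}

\begin{lemma}
\label{lem:grid}
Suppose that $\mathcal{V}$ contains a nonempty smooth manifold $\mathcal{N}$ whose projection to $U^\lambda$ is a submersion for every line $\lambda$. Then $\varphi$ is flat at some point.
\end{lemma}

\begin{proof}
Regard each $\eta_v$ as a function on $\mathcal{N}$. For $j=k,k-1,\dots,1$ in turn, we shrink $\mathcal{N}$ to a nonempty open subset and choose an index $l_j\in\{1,\dots,L_j\}$ and vector fields $T_{j,1},\dots,T_{j,m}$. For each of the $P_j$ prefixes $u\in\prod_{i<j}\{0,\dots,L_i\}$, they will satisfy:
\begin{enumerate}
\item[(1)] $T_{j,a_j}\cdots T_{k,a_k}\,\varphi(\eta_{(u,0,l_{j+1},\dots,l_k)})\equiv0$ for all $a_j,\dots,a_k$;
\item[(2)] the vectors $T_{j,a}\,\eta_{(u,l_j,l_{j+1},\dots,l_k)}$, for $a\le m$, form a basis of $\real^m$.
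\end{enumerate}
At stage $j$, condition (1) asks the new fields to annihilate at most $nm^kP_j$ scalar functions that are already determined. Shrink $\mathcal{N}$ so that the differentials of these functions span a bundle $\mathcal{B}$ of constant rank, and fix a point of $\mathcal{N}$.

Let $\mathcal{C}_{u,l}$ be the span of the differentials of the $m$ coordinates of $\eta_{(u,l,l_{j+1},\dots,l_k)}$. For fixed $u$, the submersion hypothesis says that the spaces $\mathcal{C}_{u,l}$ have dimension $m$ and that their sum is direct. So at most $nm^kP_j$ of them meet $\mathcal{B}$ nontrivially. Since $L_j>nm^kP_j^2$, some $l_j\ge1$ has $\mathcal{C}_{u,l_j}\cap\mathcal{B}=0$ for every $u$.

Each differential $d\eta_{(u,l_j,\dots,l_k)}$ therefore maps the annihilator $\mathcal{B}^\perp$ onto $\real^m$. A generic choice of $m$ vectors in $\mathcal{B}^\perp$ satisfies (2) at our point for all $u$. Extend them to local sections of $\mathcal{B}^\perp$ and shrink $\mathcal{N}$ again. This completes stage $j$.

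Now apply $T_{1,a_1}\cdots T_{k,a_k}$ to \eqref{eq:grid} with $l=(l_1,\dots,l_k)$. If $\epsilon\ne(1,\dots,1)$, let $j$ be the last index with $\epsilon_j=0$. The corresponding term vanishes by (1). Hence $T_{1,a_1}\cdots T_{k,a_k}\varphi(\eta_l)=0$. By (2) and Lemma \ref{lem:flat}(b), $\varphi$ is flat at $\eta_l$.
\end{proof}

\subsection{An anticoncentration bound}
\label{app:count}

Fix $n\ge1$ and let $\A=\{0,\dots,n\}$. For $\Psi:\A^d\to\real^n$, call coordinate $i$ \emph{spanning at $y$} if the $n+1$ values of $\Psi$ obtained by varying $y_i$ are affinely independent. Let $\sigma(y)$ be the fraction of coordinates that are spanning at $y$, and let $Y$ be uniform on $\A^d$. Call a family $(Z_b)$ of subsets of $\real^n$ \emph{negligible} if, for every $\delta>0$,
\[
\sup_{b,\Psi}\ \P\big(\Psi(Y)\in Z_b,\ \sigma(Y)\ge\delta\big)\longrightarrow0\qquad\text{as }d\to\infty,
\]
where $\Psi$ ranges over all maps of degree $k-1$. This property passes to subsets and to unions of boundedly many sets.

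\begin{proposition}
\label{prop:negligible}
If $m\ge0$ and $M(m)<n$, then every definable family of subsets of $\real^n$ of dimension at most $m$ is negligible.
\end{proposition}

\begin{proof}
\emph{Step 1: the family of affine hyperplanes is negligible.} We use the following consequence of the theorem of \citet{kane}. For the sign of a polynomial of fixed degree on $\{0,1\}^d$, the probability that flipping a uniformly random coordinate of a uniformly random point changes the sign tends to zero as $d\to\infty$, uniformly in the polynomial.

Let $h$ be the composition of $\Psi$ with a nonconstant affine function. Generate $Y$ as $Y_i=Y_i^{\omega_i}$, where $Y^0,Y^1\in\A^d$ and $\omega\in\{0,1\}^d$ are independent and uniform. Flipping $\omega_i$ resamples $Y_i$. If $h(Y)=0$ and $i$ is spanning at $Y$, the flip makes $h$ nonzero with probability at least $1/(n+1)$. Given $Y^0$ and $Y^1$, whether $h\ne0$ is determined by the sign of $h^2-\epsilon$ for small $\epsilon>0$, and this is a polynomial of degree at most $2(k-1)$ in $\omega$. Hence $\mathbb{E}[\mathbb{I}(h(Y)=0)\,\sigma(Y)]\to0$ uniformly, as required.

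\emph{Step 2: reduction to nowhere flat cells.} We use induction on $m$. For $m=0$ the sets have boundedly many points, and Step 1 applies. Let $m\ge1$. By cell decomposition and induction, we may assume that $Z_b=\varphi_b(U_b)$, with $U_b\subseteq\real^m$ open and $\varphi_b$ smooth and injective.

Split $U_b$ into cells on each of which $\dim O(\eta)$ is constant and $\varphi_b$ is either flat everywhere or flat nowhere. The images of cells that are not open are negligible by induction. The images of open flat cells lie in hyperplanes, by Lemma \ref{lem:flat}(a) and the assumption $M(m)<n$. So we may assume that $\varphi_b$ is nowhere flat. All sets constructed below are definable uniformly in $b$, and we drop the subscript.

\emph{Step 3: every grid has an exceptional vertex.} Split $\mathcal{V}$ into smooth cells. By Lemma \ref{lem:grid}, each point of each cell is a critical point of the projection from that cell to $U^\lambda$, for some line $\lambda$. Let $R^\lambda$ be the set of critical values of these projections, over all cells. It is definable, and it has measure zero by Sard's theorem. Every array in $\mathcal{V}$ has a line $\lambda$ whose entries $(\eta_0,\dots,\eta_L)$ lie in $R^\lambda$.

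Put $R_L=R^\lambda$. For $l=L,\dots,1$, let $R_{l-1}$ be the set of $(\eta_0,\dots,\eta_{l-1})$ over which the fiber of $R_l$ has nonempty interior in $\real^m$. By Fubini's theorem each $R_l$ has measure zero. Given a point of $R_L$, take the least $l$ with $(\eta_0,\dots,\eta_l)\in R_l$. Then $\eta_l$ lies in a fiber of $R_l$ of dimension less than $m$, where for $l=0$ the fiber is $R_0$ itself.

Thus every array in $\mathcal{V}$ has a line $\lambda$ and a vertex $v\in\lambda$ that is \emph{exceptional}: $\eta_v$ lies in a set of dimension less than $m$, drawn from a fixed definable family and determined by $b$, $\lambda$ and the entries before $v$ on $\lambda$.

\emph{Step 4: counting grids.} Suppose that the family is not negligible. Then for some $\delta>0$ and arbitrarily large $d$, there are $b$ and $\Psi$ with $\P(\Psi(Y)\in Z,\ \sigma(Y)\ge\delta)\ge\delta$.

Partition the coordinates into $k$ blocks. Let $\Omega$ be the set of $y$ such that $\Psi(y)\in Z$ and each block contains at least $\delta d/(2k)$ coordinates that are spanning at $y$. Under a uniformly random partition, each $y$ with $\sigma(y)\ge\delta$ meets the second requirement with probability $1-o(1)$, by Chebyshev's inequality. So for large $d$ we can fix a partition with $\P(Y\in\Omega)\ge\delta/2$. In particular, each block has at least $\delta d/(2k)$ coordinates.

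For each $j$, draw independent uniform configurations $Y_j^0,\dots,Y_j^{L_j}$ of block $j$. For $v\in\Lambda$, put $Y_v=(Y_1^{v_1},\dots,Y_k^{v_k})$. Applying Jensen's inequality once per block gives the standard bound
\begin{equation}
\label{eq:box}
\P(Y_v\in\Omega\text{ for all }v\in\Lambda)\ \ge\ (\delta/2)^{|\Lambda|}.
\end{equation}
On this event, the array $\eta_v=\varphi^{-1}(\Psi(Y_v))$ satisfies \eqref{eq:grid}, because $\Psi$ has degree $k-1$. It therefore has an exceptional vertex.

Fix a line $\lambda$, in direction $j$, and a vertex $v\in\lambda$. Condition on all the draws except $Y_j^{v_j}$. This determines the earlier entries on $\lambda$, and hence the exceptional set for $v$. The image of that set under $\varphi$ belongs to a definable family of dimension less than $m$. As a function of $Y_j^{v_j}$, the map $\Psi(Y_v)$ has degree $k-1$. When $Y_v\in\Omega$, at least a fraction $\delta/(2k)$ of its coordinates are spanning. By induction, the probability that the event in \eqref{eq:box} occurs with $v$ exceptional on $\lambda$ is $o(1)$. Summing over the boundedly many pairs $(\lambda,v)$ contradicts \eqref{eq:box}.
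\end{proof}

\subsection{Completing the proof}
\label{app:finish}

Write $a\mathbf{1}_i$ for the point of $\A^d$ with entry $a$ in position $i$ and zeros elsewhere.

\begin{lemma}
\label{lem:extract}
Let $\Psi$ have degree $k-1$, and let $x$ be a point. Suppose that the values of $\Psi(x_S,\cdot)$ have affine span of dimension at least $n$ whenever $|S|\le dn(k-1)$. Then there is a map $\Psi'$ of degree $k-1$ from $\A^d$ into the image of $\Psi$ such that, for each $i$, the vectors $\Psi'(a\mathbf{1}_i)-\Psi'(0)$ with $a=1,\dots,n$ are linearly independent.
\end{lemma}

\begin{proof}
We choose disjoint blocks $I_1,\dots,I_d$ of at most $n(k-1)$ coordinates each. Let $S$ be the union of the blocks before $I_i$. By \eqref{eq:anchor}, the span of $\Psi(x_S,\cdot)-\Psi(x)$ is generated at points that differ from $x$ in at most $k-1$ coordinates, all outside $S$. Choose $n$ such points $y^{i,1},\dots,y^{i,n}$ with independent increments, and let $I_i$ be the set of coordinates where any of them differs from $x$. Put $y^{i,0}=x$. Define $\Psi'(a_1,\dots,a_d)$ as the value of $\Psi$ at the point that agrees with $y^{i,a_i}$ on each $I_i$ and with $x$ elsewhere.
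\end{proof}

\begin{lemma}
\label{lem:finite}
Let $(Z_b)$ be a definable family of subsets of $\real^n$ of dimension at most $m$, with $M(m)<n$. There is a constant $D_0$ with the following property. For every map $\Psi$ of degree $k-1$ from a product of sets into some $Z_b$, and every point $x$, there is a set $S$ with $|S|\le D_0$ such that $\Psi(x_S,\cdot)$ takes values in an affine hyperplane.
\end{lemma}

\begin{proof}
Otherwise Lemma \ref{lem:extract} gives, for every $d$, a map $\Psi':\A^d\to Z_b$ with all coordinates spanning at $0$. Coordinate $i$ is spanning at $y$ exactly when a determinant is nonzero, and this determinant has degree $n(k-1)$ as a function of $y$. By (Z), $\mathbb{E}\,\sigma(Y)\ge c$ with $c=(n+1)^{-n(k-1)}$. Hence $\P(\sigma(Y)\ge c/2)\ge c/2$. Since $\Psi'(Y)$ always lies in $Z_b$, this contradicts Proposition \ref{prop:negligible}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
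Let $n=M(m)+1$. It suffices to find a bounded set $S$ such that $\Psi_r(x_S,\cdot)$ has affine span of dimension less than $n$. A base point and a basis of that span then give $C_r$ and $B_r$, and non-neighbors can be dropped from $S$. If there is no uniform bound on $|S|$, Lemma \ref{lem:extract} gives maps $\Psi':\A^d\to\G$ for arbitrarily large $d$.

For each $i$, choose an evaluation map $\pi_i:W\to\real^n$ that keeps the $n$ increments in coordinate $i$ independent. Apply Lemma \ref{lem:finite} to $\pi_i\circ\Psi'$ at the point $0$. We obtain a set $S_i$ with $|S_i|\le D_0$ and a nonconstant affine function $\alpha_i$ on $\real^n$, such that $h_i=\alpha_i\circ\pi_i\circ\Psi'$ vanishes whenever $y_{S_i}=0$. By the choice of $\pi_i$, there is an $a_i$ with $h_i(a_i\mathbf{1}_i)\ne0$.

A directed graph with out-degrees at most $D_0$ can be properly colored with $2D_0+1$ colors, since each of its subgraphs has a vertex of total degree at most $2D_0$. So there is a set $J$ of at least $d/(2D_0+1)$ coordinates with $S_i\cap J\subseteq\{i\}$ for all $i\in J$. For $I\subseteq J$, put
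\[
y_I=\sum_{i\in I}a_i\mathbf{1}_i,\qquad R(I)=\{i\in J:h_i(y_I)\ne0\}.
\]
Let $I$ be a uniformly random subset of $J$. We make three observations.
\begin{itemize}
\item If $i\notin I$, then $y_I$ vanishes on $S_i$. Hence $R(I)\subseteq I$, and $\P(R(I)=R)\le2^{-|R|}$ for every $R$.
\item By (Z), each $i\in J$ lies in $R(I)$ with probability at least $2^{1-k}$. Hence $|R(I)|\ge2^{-k}|J|$ with probability at least $2^{-k}$.
\item We have $\Psi'(y_I)=[\Gamma(\tau(\cdot),\eta)]$ for some $\eta$. The condition $i\in R(I)$ is a fixed definable relation between $\eta$ and the data of $i$, namely the coefficients of $\alpha_i$ and the $n+1$ values of $\tau$ that define $\pi_i$. Hence $R(I)$ takes at most $(|J|+1)^v$ values, where $v$ depends only on $\Gamma$, $H$ and $n$.
\end{itemize}
Together these give $2^{-k}\le(|J|+1)^v\,2^{-2^{-k}|J|}$, which fails for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
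Properly color the directed graph $r\to S_r$ with $2D+1$ colors. If $U$ is a color class and $r\in U$, then $S_r\subseteq V\setminus U$. So, given $X_{V\setminus U}=x_{V\setminus U}$, every node of $U$ satisfies \eqref{eq:expfam}. Applying (T) to $f-\sum_{r\in U}C_r$, with $V_r=\operatorname{span}\{1,B_r\}$, gives \eqref{eq:vsmrf}.
\end{proof}

\section{Proof of Theorem \ref{thm:pair}}
\label{app:pair}

Fix a base point $x^\circ$. Write $f=\sum_rC_r+\sum_{\{r,t\}}\phi_{rt}$, where $\phi_{rt}$ vanishes when either argument equals its base value. Then
\[
\Psi_r(y)=\Psi_r(x^\circ)+\sum_{t\ne r}\psi_t(y_t),\qquad\psi_t(y_t)=[\phi_{rt}(\cdot,y_t)].
\]
For a set $S$, let $L(S)$ be the span of all the $\psi_t(y_t)$ with $t\notin S$. For every $x$, the affine span of $\Psi_r(x_S,\cdot)$ is $\Psi_r(x)+L(S)$.

By Theorem \ref{thm:main}, some bounded set $S_r$ has $\ell_r:=\dim L(S_r)\le m_r$. Let $B_r$ consist of representatives of a basis of $L(S_r)$ that vanish at $x_r^\circ$. For $t\notin S_r$, each function $\phi_{rt}(\cdot,y_t)$ lies in the span of $B_r$. If also $r\notin S_t$, then (T) gives $\phi_{rt}=\langle B_r,\theta_{rt}B_t\rangle$. This proves \eqref{eq:pair}.

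Now let $\F_r$ be fully tame. Property (O) is trivial if $\ell_r=0$. Otherwise, take a basis $w_1,\dots,w_{\ell_r}$ of $L(S_r)$ consisting of differences of elements of $\G$, and put
\[
Z(x)=\Big\{z\in\real^{\ell_r}:\Psi_r(x)+\sum_iz_iw_i\in\G\Big\}.
\]
Membership in $Z(x)$ is expressed by the formula
\[
\exists\eta\in H\ \ \exists c\ \ \forall u\in\tau(\X_r):\quad\Gamma(u,\eta)=\Gamma(u,\eta_0)+\sum_iz_i\big(\Gamma(u,\eta_i)-\Gamma(u,\eta_i')\big)+c,
\]
with parameters $\eta_0,\eta_i,\eta_i'$. So the sets $Z(x)$ lie in a definable family determined by $\F_r$ and $\ell_r$. The members with empty interior form a definable subfamily.

If some $Z(x)$ has empty interior, apply Lemma \ref{lem:finite} to $\Psi_r(x_{S_r},\cdot)$, with $k=2$, $n=\ell_r$ and $m=\ell_r-1$. Adding boundedly many nodes to $S_r$ then lowers $\dim L(S_r)$. After at most $m_r$ such steps, every $Z(x)$ has nonempty interior, which is (O). \qed

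\section{Proof of Theorem \ref{thm:explicit}}

We use three known results.
\begin{itemize}
\item If $K_1,\dots,K_n\subseteq\real^n$ are compact and connected, and $K_i$ contains $0$ and the $i$th vector of a basis, then $K_1+\dots+K_n$ has nonempty interior \citep[Theorem 4]{bjj}.
\item Given finitely many finite sets $A_t$ of vectors, the largest number of linearly independent vectors that can be drawn from distinct sets equals $\min_S\big(|S|+\operatorname{rank}\bigcup_{t\notin S}A_t\big)$. This is the deficiency form of the theorem of \citet{rado}.
\item A matroid on $A$ with rank function $\rho$ has $k$ disjoint bases if $|A\setminus A'|\ge k(\rho(A)-\rho(A'))$ for all $A'\subseteq A$ \citep{edmonds}.
\end{itemize}

\paragraph{Part (a).} Keep the notation of Appendix \ref{app:pair}. Suppose that $m+1$ vectors $\psi_t(y_t)$, from distinct nodes $t$, were linearly independent. Choose an evaluation map $\pi$ to $\real^{m+1}$ that keeps them independent, and paths from $x_t^\circ$ to $y_t$. The images of these paths under $\pi\circ\psi_t$ have a sum with nonempty interior. This sum lies in a translate of $\pi(\G)$, which has dimension at most $m$, a contradiction.

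Let $A_t$ be a finite subset of $\psi_t(\X_t)$ whose rank is the smaller of $m+1$ and the rank of $\psi_t(\X_t)$. Let $S_r$ attain the minimum in Rado's formula. That minimum is at most $m$. For $t\notin S_r$, the set $A_t$ therefore spans $\psi_t(\X_t)$, and so $|S_r|+\dim L(S_r)\le m$.

A largest independent selection has $|S_r|+\ell_r$ vectors, so $\ell_r$ of them come from distinct nodes outside $S_r$. The path argument, applied inside $L(S_r)$, shows that $\sum_{t\notin S_r}\psi_t(\X_t)$ has nonempty interior there. This gives (O).

\paragraph{Part (b).} Derivatives of $\Psi_r$ are taken pointwise on $\X_r$. For $A\subseteq N(r)$, let $\rho(A)$ be the largest rank of the vectors $(\partial_t\Psi_r(y)v_t)_{t\in A}$, over all points $y$ and directions $v=(v_t)$. By analyticity, all these maxima are attained together on a dense open set $\mathcal{O}$ of pairs $(y,v)$. So $\rho$ is the rank function of a matroid. Also $\rho\le m$, since no set $\pi(\G)\subseteq\real^{m+1}$ has interior.

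Choose $A$ to minimize $|N(r)\setminus A|+k\rho(A)$, and put $S=N(r)\setminus A$ and $j=\rho(A)$. Comparison with $N(r)$ gives $|S|\le k(m-j)$. Comparison with the subsets of $A$ gives Edmonds' condition, so $A$ contains disjoint bases $I_1,\dots,I_k$.

Fix $(y,v)\in\mathcal{O}$. Each $t\in A$ is avoided by one of these bases, and changing $v_t$ cannot raise the rank above $j$. So the whole image of $\partial_t\Psi_r(y)$ lies in the common span of the bases. Thus $\Psi_r(y_S,\cdot)$ has derivative of constant rank $j$ near $y_A$. If $j=0$, this map is constant. Otherwise, let $\pi$ be any evaluation map that is injective on that span. By the constant rank theorem, locally $\pi\circ\Psi_r(y_S,\cdot)=\varphi\circ\eta$, where $\eta$ is a submersion onto an open subset of $\real^j$.

If $t_i\in I_i$ for $i=1,\dots,k$, then the mixed derivative along $v_{t_1},\dots,v_{t_k}$ annihilates $\Psi_r$, because $\Psi_r$ has degree $k-1$. By Lemma \ref{lem:flat}(b), $\varphi$ is flat near $\eta(y_A)$. By Lemma \ref{lem:flat}(a), $\pi\circ\Psi_r(y_S,\cdot)$ has affine span of dimension at most $M(j)$ on some open set, and hence everywhere by analyticity.

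Any evaluation map can be enlarged to such a $\pi$, so the same bound holds for $\Psi_r(y_S,\cdot)$ itself. The bound amounts to the vanishing of determinants that are continuous in $y_S$. It holds for a dense set of $y_S$, and so for all $y_S$. \qed

\section{Proof of Theorem \ref{thm:classify}}

\paragraph{Step 1: a local parameter.} Nodes $r$ and $t$ are adjacent exactly when the mixed Hessian $H_{rt}=\nabla_r\nabla_t^\top f$ is not identically zero. Since $r$ has a neighbor, there are $\xi,\xi'\in\X_r$ for which $u_r(x_{-r})=f(\xi',x_{-r})-f(\xi,x_{-r})$ is nonconstant. For each $x_r$, the map $x_{-r}\mapsto(u_r,\,f(x_r,x_{-r})-f(\xi,x_{-r}))$ takes values in a set of dimension at most one. So its derivative has rank at most one.

Let $x^\circ$ be a point at which every $\nabla u_r$ is nonzero and $H_{rt}\ne0$ on every edge. Such points form a dense open set. Near $x^\circ$, using $u_r$ as a coordinate, we obtain analytic functions $G_r$ and $g_r$ with
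\begin{equation}
\label{eq:local}
f(x)=G_r\big(x_r,u_r(x_{-r})\big)+g_r(x_{-r}).
\end{equation}

\paragraph{Step 2: reduction to scalar nodes.} Put $a_r=\nabla_r\partial_uG_r$. On each edge,
\[
a_r(\nabla_tu_r)^\top=H_{rt}=(\nabla_ru_t)\,a_t^\top\ne0 .
\]
So the line spanned by $a_r$ is also spanned by $\nabla_ru_t$, which does not depend on $x_t$. This holds for every neighbor $t$, and $a_r$ does not depend on non-neighbors. The line therefore depends on $x_r$ alone.

Fix a neighbor $t$, and let $z_r(x_r)$ be $u_t$ with its other arguments frozen at $x^\circ$. Then $\nabla z_r$ spans this line. Complete $z_r$ to local coordinates $(z_r,w_r)$. Derivatives of $f$ in $w_r$ depend only on $x_r$. Hence, up to a sum of single-node functions, $f$ equals its restriction to $w=w^\circ$. This restriction is a function of the scalars $z_1,\dots,z_p$. It still has the form \eqref{eq:local}, and its mixed partials $f_{rt}=\partial_r\partial_tf$ are nonzero on the edges. We use it in the local computations below.

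\paragraph{Step 3: the curvature.} Let $\lambda_r=\partial_z\partial_uG_r$, so that $f_{rt}=\lambda_r(z_r,u_r)\,\partial_tu_r$. On each edge,
\begin{equation}
\label{eq:curv}
\frac{\partial_r\partial_t\log|f_{rt}|}{f_{rt}}=K_r(z_r,u_r),\qquad\text{where }K_r=\frac{\partial_z\partial_u\log|\lambda_r|}{\lambda_r}.
\end{equation}
The left side is symmetric in $r$ and $t$. Since the graph is connected, $K=K_r(z_r,u_r)$ is the same function of $z$ for every $r$.

If the graph is not complete, some node $r$ has nonadjacent neighbors $s$ and $t$. Then $f_{rt}$ does not depend on $z_s$, and so
\[
0=\partial_s\partial_r\log|f_{rt}|=K\lambda_r\,\partial_su_r=Kf_{rs}.
\]
Thus $K\equiv0$ unless the graph is complete.

\paragraph{Step 4: zero curvature.} If $K\equiv0$, then $\lambda_r$ is a function of $z$ times a function of $u$. So, near $x^\circ$, the double difference of the original log-density,
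\[
\Delta_r(x_r,x_{-r})=f(x)-f(x_r^\circ,x_{-r})-f(x_r,x_{-r}^\circ)+f(x^\circ),
\]
is a function of $x_r$ times a function of $x_{-r}$. The $2\times2$ minors of this kernel vanish near $x^\circ$, and hence everywhere by analyticity. So $\Delta_r=B_r(x_r)E_r(x_{-r})$ globally. Put $C_r=f(\cdot,x_{-r}^\circ)$. Applying (T) to $f-\sum_rC_r$ gives (i).

\paragraph{Step 5: nonzero constant curvature.} If $K$ is a nonzero constant, then \eqref{eq:curv} is the equation of \citet{liouville}. Its nonvanishing local solutions are
\[
\lambda_r(z,u)=\frac2K\cdot\frac{\alpha'(z)\beta'(u)}{(\alpha(z)+\beta(u))^2}.
\]
With $c=-2/K$, it follows that $G_r$ equals $c\log|\alpha(z)+\beta(u)|$ plus a function of $z$ and a function of $u$. So, near $x^\circ$, the kernel $e^{f/c}$ in $(x_r,x_{-r})$ has rank at most two. Its $3\times3$ minors then vanish everywhere. Hence its sections in $x_r$ span a space of dimension at most two, which contains the positive function $e^{C_r/c}$, with $C_r$ as in Step 4. This space has the form $e^{C_r/c}\operatorname{span}\{1,B_r\}$. Applying (T) to $e^{f/c}$ gives (ii).

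\paragraph{Step 6: nonconstant curvature.} If (i) and (ii) both fail, then the graph is complete and $K$ is nonconstant near every admissible $x^\circ$. By analyticity, $\nabla K\ne0$ on a dense open set. Work near a point $z^*$ of this set, where $\partial_sK\ne0$ for some $s$.

For $t\ne r$ we have $\partial_tK=(\partial_uK_r)\,\partial_tu_r$, and $\partial_tu_r\neq0$. Hence $\partial_uK_r\ne0$ for all $r\ne s$. As $p\ge3$, every $\partial_tK$ is then nonzero. For any distinct $r,s,t$,
\begin{equation}
\label{eq:ratio}
\frac{\partial_sK}{\partial_tK}=\frac{\partial_su_r}{\partial_tu_r}=\frac{f_{rs}}{f_{rt}},
\end{equation}
and the middle ratio does not depend on $z_r$.

We now use a classical separability argument \citep{leontief}. Put $b_s=\log|\partial_sK|$. By \eqref{eq:ratio}, $b_s-b_t$ depends only on $(z_s,z_t)$. So $\partial_s(b_s-b_t)$ is the same for all $t\ne s$, and it therefore depends only on $z_s$. Let $\beta_s(z_s)$ be its antiderivative with $\beta_s(z_s^*)=b_s(z^*)$. The function $(b_s-\beta_s)-(b_t-\beta_t)$ has zero gradient and vanishes at $z^*$, so it is zero.

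Define new coordinates $B_s(z_s)$ by $B_s'=\operatorname{sign}(\partial_sK)\,e^{\beta_s}$. In these coordinates all partial derivatives of $K$ agree. Identity \eqref{eq:ratio} is preserved by the change of coordinates, so all the mixed partials $f_{rs}$ equal one function $h$. For distinct $r,s,t$ we have $\partial_th=f_{rst}=\partial_sh$. Hence $h=\Phi''(B_1+\dots+B_p)$ for some $\Phi$. All mixed partials of $f-\Phi(B_1+\dots+B_p)$ vanish, so this difference is a sum of single-node functions. This gives (iii). \qed

\end{document}
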